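# A SHORT PROOF OF THE CONDITION NUMBER BOUND FOR COARSE SPACES BASED ON LOCAL SPSD SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Daas and Grigori constructed coarse spaces for a symmetric positive definite (SPD) matrix from local symmetric positive semidefinite (SPSD) splittings. They proved that two-level additive Schwarz with such a coarse space and exact solves has condition number at most $(k_c+1)(2+(2k_c+1)k_m\tau)$. Here $k_c$ is the coloring constant, $k_m$ is the constant of the splitting, and $\tau$ is the eigenvalue threshold. We give a short, self-contained proof that uses neither the fictitious subspace lemma nor an energy estimate for a coarse component. It rests on one observation: for an eigenvector of the two-level operator, projecting out the coarse space is the same as applying a shift of the one-level operator. Under the same assumptions, the proof gives the smaller bound $(k_c+1)\max\{1,(k_c+1)k_m\tau\}$.

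**Key words.** additive Schwarz, spectral coarse spaces, local SPSD splitting, condition number

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

Consider a linear system

$$Ax=b \tag{1.1}$$

with an SPD matrix $A\in\mathbb R^{n\times n}$. The standard convergence estimate for the conjugate gradient method with preconditioner $M$ depends on the spectral condition number $\kappa(M^{-1}A)$. One-level additive Schwarz controls the top of the spectrum through a coloring of the subdomains [3]. A coarse space is added to control the bottom. The GenEO method [11, 4] builds this space from local eigenvalue problems that involve the Neumann matrices of a discretized differential equation.

In [1], Al Daas and Grigori show that any algebraic local SPSD splitting of $A$ can replace the Neumann matrices. They call the resulting coarse space ALS. Their main theorem [1, Theorem 4.5] states that the associated two-level additive Schwarz preconditioner, with exact local and coarse solves, satisfies

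$$\kappa(M_{ALS}^{-1}A)\le (k_c+1)\bigl(2+(2k_c+1)k_m\tau\bigr). \tag{1.2}$$

Their proof follows [4, Chapter 7]. It splits an arbitrary vector into local components and a coarse component, bounds the energy of each, and applies the fictitious subspace lemma. The same route is taken in [2].

The work closest to ours is that of Spillane [9], who analyzes the projected preconditioner on the $A$-orthogonal complement of the coarse space and then treats the additive one separately. For $k_m=1$ and $\tau>1$, her theory gives the lower eigenvalue bound $((2k_c+1)\tau)^{-1}$ for the GenEO space; see [10, Theorem 2]. In [5], the authors analyze a related coarse space through the weak approximation property of two-grid theory [8], for a multiplicative cycle.

Our proof needs no estimate of a coarse component. Write $M_{ALS}^{-1}A=P_0+H$, where $P_0$ is the $A$-orthogonal projection on the coarse space and $H$ is the one-level operator. The eigenvalue equation $(P_0+H)u=\lambda u$ can be rearranged as

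$$(I-P_0)u=\bigl(H+(1-\lambda)I\bigr)u. \tag{1.3}$$

The left-hand side is orthogonal to the coarse space, and on such vectors the local eigenvalue problems bound $H$ from below. The right-hand side involves only $H$, so it can be estimated in an eigenbasis of $H$. Comparing the two gives $\lambda\ge1$ or $\lambda\ge((k_c+1)k_m\tau)^{-1}$, and (1.2) follows.

Section 2 recalls the preconditioner and proves the two standard facts that we need. Section 3 proves the theorem and compares the argument with earlier ones. Section 4 concludes. Apart from elementary linear algebra, we use only the Cauchy–Schwarz inequality and the spectral theorem, including its form for a symmetric pencil with one definite matrix.

**Notation.** We write $\langle u,v\rangle_A=u^\top Av$ and $\|u\|_A^2=\langle u,u\rangle_A$. The overlapping subdomains are index sets $\mathcal N_1,\dots,\mathcal N_N$ that cover $\{1,\dots,n\}$. The restriction to $\mathcal N_i$ is $R_i\in\mathbb R^{n_i\times n}$. The nonnegative diagonal matrices $D_i$ form a partition of unity,

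$$\sum_{i=1}^N R_i^\top D_iR_i=I. \tag{1.4}$$

We set $V_i=\operatorname{range}(R_i^\top)$. The number $k_c$ is the least number of colors with which $V_1,\dots,V_N$ can be colored so that spaces of the same color are mutually $A$-orthogonal.

## 2. Background

### 2.1. Local splittings and filtering subspaces

For $i=1,\dots,N$, let $\tilde A_i\in\mathbb R^{n\times n}$ be an SPSD matrix whose entries vanish outside $\mathcal N_i\times\mathcal N_i$. Let $k_m>0$ satisfy

$$\sum_{i=1}^N u^\top\tilde A_iu\le k_m\|u\|_A^2\qquad\forall u\in\mathbb R^n. \tag{2.1}$$

The algebraic local SPSD splittings of [1, Definition 3.1] are matrices of this kind. They satisfy $u^\top\tilde A_iu\le\|u\|_A^2$ by definition, so (2.1) holds for them with some $k_m\le N$. Their block structure will play no role.

Define the SPSD matrices

$$K_i=R_i\tilde A_iR_i^\top,\qquad G_i=D_iR_iAR_i^\top D_i.$$

By locality, $\tilde A_i=R_i^\top K_iR_i$. We fix a threshold $\tau>0$.

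**Definition 2.1.** *A subspace $Z_i\subset\mathbb R^{n_i}$ is $\tau$-filtering if for every $x\in\mathbb R^{n_i}$ there is $z\in Z_i$ such that*

$$(x-z)^\top G_i(x-z)\le\tau\,x^\top K_ix. \tag{2.2}$$

In [1, Definition 4.1], $z$ must be a prescribed projection of $x$ on $Z_i$. Every subspace that is $\tau$-filtering in that sense therefore satisfies Definition 2.1.

ALS uses the following subspaces $Z_{\tau,i}$; see [1, (4.1) and (4.2)].

(a) If $G_i$ is definite, consider $K_ie=\mu G_ie$. Then $Z_{\tau,i}$ is spanned by the eigenvectors with $\mu<1/\tau$.

(b) If $G_i$ is singular, let $\Pi_i$ be the Euclidean orthogonal projection on $\operatorname{range}(K_i)$, and consider $\Pi_iG_i\Pi_ie=\mu K_ie$ with $e\in\operatorname{range}(K_i)$. Let $L_i=\ker K_i\cap\ker G_i$, and let $L_i'$ be its orthogonal complement in $\ker K_i$. Then $Z_{\tau,i}$ is spanned by $L_i'$ and the eigenvectors with $\mu>\tau$.

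The next lemma is the usual spectral truncation estimate; compare [1, Lemmas 2.3 and 2.4] and [4, Lemmas 7.6 and 7.7]. The complement $Y$ used in its proof also appears in [7, section 2.5].

**Lemma 2.2.** *In both cases, $Z_{\tau,i}$ is $\tau$-filtering.*

*Proof.* By the spectral theorem, the eigenvectors can be chosen orthogonal for both $K_i$ and $G_i$, and so that they form a basis of $\mathbb R^{n_i}$ in case (a) and of $\operatorname{range}(K_i)$ in case (b). For (b), note that on this range $K_i$ is definite and $\Pi_iG_i\Pi_i$ defines the same bilinear form as $G_i$. In both cases, each basis vector $e$ that is not selected satisfies $e^\top G_ie\le\tau\,e^\top K_ie$.

Let $Y$ be the span of these unselected vectors, together with $L_i$ in case (b). Then $\mathbb R^{n_i}=Z_{\tau,i}\oplus Y$, and the two summands are $K_i$-orthogonal. The inequality $y^\top G_iy\le\tau\,y^\top K_iy$ holds on all of $Y$, by orthogonality of the eigenvectors and because both matrices vanish on $L_i$. Hence, for $x=z+y$ with $z\in Z_{\tau,i}$ and $y\in Y$,

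$$y^\top G_iy\le\tau\,y^\top K_iy\le\tau\,x^\top K_ix. \qquad ∎$$

### 2.2. The two-level additive Schwarz operator

Given $\tau$-filtering subspaces $Z_1,\dots,Z_N$, define the coarse space

$$\mathcal S=\sum_{i=1}^N R_i^\top D_iZ_i. \tag{2.3}$$

Let the columns of $R_0^\top$ be a basis of $\mathcal S$. The preconditioner is

$$M^{-1}=\sum_{i=0}^N R_i^\top(R_iAR_i^\top)^{-1}R_i, \tag{2.4}$$

where the term $i=0$ is zero if $\mathcal S=\{0\}$. The choice $Z_i=Z_{\tau,i}$ gives $M_{ALS}$.

The matrix $P_i=R_i^\top(R_iAR_i^\top)^{-1}R_iA$ is the $A$-orthogonal projection on $V_i$ for $i\ge1$, and on $\mathcal S$ for $i=0$. Thus

$$M^{-1}A=P_0+H,\qquad H=\sum_{i=1}^NP_i,$$

and all these operators are self-adjoint for $\langle\cdot,\cdot\rangle_A$. The following is the classical coloring bound [3, 12].

**Lemma 2.3.** *The eigenvalues of $H$ lie in $[0,k_c]$, and those of $M^{-1}A$ lie in $[0,k_c+1]$.*

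*Proof.* The projections of one color have mutually $A$-orthogonal ranges, so their sum is an $A$-orthogonal projection. Hence $H$ is a sum of $k_c$ such projections, and $P_0+H$ is a sum of $k_c+1$. ∎

## 3. Bound on the condition number

We first bound $H$ from below on the $A$-orthogonal complement of $\mathcal S$. This estimate is known from the analysis of projected preconditioners; see [9, Lemma 2] and [12, Theorem 2.13]. Its use of the Cauchy–Schwarz inequality goes back to Lions [6].

**Lemma 3.1.** *If $w$ is $A$-orthogonal to $\mathcal S$, then $\|w\|_A^2\le k_m\tau\,\langle Hw,w\rangle_A$.*

*Proof.* Choose $z_i\in Z_i$ satisfying (2.2) for $x=R_iw$, and put $v_i=R_i^\top D_i(R_iw-z_i)\in V_i$. Then (2.2) reads $\|v_i\|_A^2\le\tau\,w^\top\tilde A_iw$, so (2.1) gives $\sum_i\|v_i\|_A^2\le k_m\tau\|w\|_A^2$. By (1.4), the vector $w-\sum_iv_i=\sum_iR_i^\top D_iz_i$ lies in $\mathcal S$, so it is $A$-orthogonal to $w$. Therefore

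$$\|w\|_A^2=\sum_{i=1}^N\langle w,v_i\rangle_A=\sum_{i=1}^N\langle P_iw,v_i\rangle_A\le\Bigl(\sum_{i=1}^N\|P_iw\|_A^2\Bigr)^{1/2}\sqrt{k_m\tau}\,\|w\|_A.$$

The sum in parentheses equals $\langle Hw,w\rangle_A$, and the claim follows. ∎

**Theorem 3.2.** *Let $A$ be SPD, let $\tilde A_1,\dots,\tilde A_N$ be local SPSD matrices satisfying* (2.1)*, and let $\tau>0$. Let $M$ be defined by* (2.3)–(2.4) *from any $\tau$-filtering subspaces. Then every eigenvalue $\lambda$ of $M^{-1}A$ satisfies*

$$\min\Bigl\{1,\frac1{(k_c+1)k_m\tau}\Bigr\}\le\lambda\le k_c+1.$$

*Consequently,*

$$\kappa(M^{-1}A)\le(k_c+1)\max\{1,(k_c+1)k_m\tau\}<(k_c+1)\bigl(2+(2k_c+1)k_m\tau\bigr).$$

*In particular, these bounds hold for $M=M_{ALS}$.*

*Proof.* By Lemma 2.3, we need only consider $(P_0+H)u=\lambda u$ with $u\ne0$ and $0\le\lambda<1$. Set

$$w=u-P_0u=Hu+(1-\lambda)u.$$

The first expression shows that $w$ is $A$-orthogonal to $\mathcal S$. Hence

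$$\langle Hu,w\rangle_A=\langle\lambda u-P_0u,w\rangle_A=\lambda\|w\|_A^2. \tag{3.1}$$

Let $\alpha_j$ be the coordinates of $u$ in an $A$-orthonormal eigenbasis of $H$, with eigenvalues $h_j\in[0,k_c]$. The second expression shows that $w$ has coordinates $\beta_j\alpha_j$, where $\beta_j=h_j+1-\lambda\in(0,k_c+1]$. Hence $w\ne0$, and

$$\langle Hw,w\rangle_A=\sum_jh_j\beta_j^2\alpha_j^2\le(k_c+1)\sum_jh_j\beta_j\alpha_j^2=(k_c+1)\langle Hu,w\rangle_A. \tag{3.2}$$

Lemma 3.1, (3.2), and (3.1) give

$$\|w\|_A^2\le k_m\tau\,(k_c+1)\,\lambda\,\|w\|_A^2,$$

which is the lower bound. Lemma 2.2 shows that the result applies to $M_{ALS}$. ∎

Theorem 3.2 contains [1, Theorem 4.5], the eigenvalue bounds in its proof, and its extension to arbitrary filtering subspaces [1, Remark 4.6]. The following two remarks are not needed for the proof.

*Remark* 3.3. A stable decomposition is now a consequence of the theorem. Let $T=M^{-1}A$. For $u\in\mathbb R^n$, put $u_i=P_iT^{-1}u$, so that $u_0\in\mathcal S$, $u_i\in V_i$ for $i\ge1$, and $u=\sum_{i=0}^Nu_i$. Then

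$$\sum_{i=0}^N\|u_i\|_A^2=\langle u,T^{-1}u\rangle_A\le\max\{1,(k_c+1)k_m\tau\}\,\|u\|_A^2.$$

These components differ in general from those of [1, Theorem 4.4], and the constant is smaller.

*Remark* 3.4. Put $C=k_m\tau$. Using $\beta_j\le k_c+1-\lambda$ in (3.2) shows that every eigenvalue $\lambda<1$ satisfies

$$\lambda(k_c+1-\lambda)\ge1/C. \tag{3.3}$$

For $k_cC>1$, the conclusions of Lemmas 2.3 and 3.1 alone imply no better lower bound. To see this, work in Euclidean $\mathbb R^2$. Let $P_0$ project on the first axis, and let $H=k_cqq^\top$, where $q=(\cos\theta,\sin\theta)^\top$ and $k_c\sin^2\theta=1/C$. Both conclusions hold. The matrix $P_0+H$ has trace $k_c+1$ and determinant $1/C<k_c$, so its smaller eigenvalue is below $1$ and gives equality in (3.3). We do not claim that equality is attained by an ALS preconditioner.

### 3.1. Comparison with earlier proofs

The proof in [1] represents the preconditioner on a product space (Lemma 2.5 there). It then verifies the three hypotheses of the fictitious subspace lemma (Lemma 2.2) by means of Lemmas 2.6–2.8 and Theorem 4.4. For Lemmas 2.2, 2.7, and 2.8 it refers to the literature.

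Abstract Schwarz theory [12, 11] avoids the product space, but it still requires a decomposition $u=u_0+\sum_iv_i$ with a bound on $\|u_0\|_A$. In [1, 2, 4, 11], that bound comes from the triangle inequality and a separate estimate of $\|\sum_iv_i\|_A^2$ by $\sum_i\|v_i\|_A^2$. This step produces both factors of $2$ in (1.2).

Lemmas 2.2, 2.3, and 3.1 above are known, and they are the ingredients already needed for the projected preconditioner in [9]. Our contribution is the observation that they also settle the additive case, through identity (1.3) and the two lines (3.1)–(3.2). The coarse vector in Lemma 3.1 drops out by orthogonality and is never estimated. No abstract theorem on decompositions is invoked. We are not aware of an earlier use of (1.3) for this purpose. Sharp eigenvalue bounds for abstract two-level methods have a large literature [8], however, and we claim no priority for the abstract inequality behind (3.3).

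## 4. Conclusion

For SPD matrices and exact solves, the bound of Al Daas and Grigori follows from a local eigenvector expansion, the coloring bound, one application of the Cauchy–Schwarz inequality, and a rearrangement of the eigenvalue equation. The argument covers every local SPSD splitting, every partition of unity (singular or not), and every choice of $\tau$-filtering subspaces allowed in [1]. It also lowers the factor $2+(2k_c+1)k_m\tau$ to $\max\{1,(k_c+1)k_m\tau\}$.
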